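# The Phylogenetic LASSO and the Cost of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phylogenetic LASSO of Rush, Lee, Mio and Kim gives each regression coefficient one shared factor for each of $T$ taxon levels. We determine how many observations it needs in the worst case, when $T$ is fixed and the nonzero coefficients are bounded away from zero and infinity. For a tree, the answer is governed by the harmonic number $H_{T+1}$. In a Gaussian linear model with $p$ covariates and a well-conditioned design, order $p^{4H_{T+1}-10/3}$ observations are necessary and sufficient for taxon selection under the best tuning. This holds both for the global maximizer and for the proposed algorithm. Under root-$n$ tuning the exponent is $4H_{T+1}-3$. For standard Gaussian designs with $p\ge n^2$ and $s\le n$ nonzero coefficients, order $s^{2H_{T+1}-1}\log p$ observations are necessary and sufficient for a local maximizer to exist near the truth. We also find the exponents for overlapping taxonomies, where they can grow linearly in $T$. There the upper bound under the best tuning assumes that each null lineage lies in a null taxon.

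## 1 Introduction

Microbiome covariates come with a classification. Each operational taxonomic unit (OTU) belongs to a genus, a family and so on, and one would like to know which of these taxa matter for a clinical response. Rush, Lee, Mio and Kim [7] proposed the phylogenetic LASSO, or Φ-LASSO, for this purpose. It accepts any number $T$ of taxon levels, which need not be nested. Their taxon selection theorem provides a suitable local maximizer when $\lambda\asymp n^{-1/2}$ and $p^{\min(T+2,4)}=o(n)$. Its proof uses only consistency and the score equations, and ends by contradicting $p^{T+2}=o(n)$. This leaves open whether depth really costs observations, and how many.

The closest earlier work concerns $T=1$. This is the hierarchical LASSO of Zhou and Zhu [11], a case of the group bridge [5]. The group selection condition in [11, Theorem 2] requires $p^4=o(n)$. Related multiplicative parametrizations are studied from the viewpoint of optimization in [6]. Lower bounds for nonconvex penalties are given in [9], but they concern coordinate-separable penalties, which exclude shared factors.

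In this paper we give matching upper and lower bounds, with no logarithmic gap, for every depth and every pattern of nesting among the levels. Table 1 lists some of the exponents. Five levels is the depth used in the data analysis of [7].

| Taxonomy | Selection, best $\lambda$: $n\asymp p^{e}$ | Selection, $\lambda\asymp n^{-1/2}$: $n\asymp p^{e}$ | Existence: $n\asymp s^{e}\log p$ |
|---|---|---|---|
| tree, $T=1$ | $8/3$ | $3$ | $2$ |
| tree, $T=2$ | $4$ | $13/3$ | $8/3$ |
| tree, $T=3$ | $5$ | $16/3$ | $19/6$ |
| tree, $T=5$ | $97/15$ | $34/5$ | $39/10$ |
| tree | $4H_{T+1}-\frac{10}3$ | $4H_{T+1}-3$ | $2H_{T+1}-1$ |
| unrestricted | $\frac83+\frac{2T(T-1)}{T+1}$ | $3+\frac{2T(T-1)}{T+1}$ | $1+\frac{2T^2}{T+1}$ |

*Table 1. Sharp worst-case exponents $e$, where $H_k=1+\frac12+\dots+\frac1k$. The assumptions are those of Corollary 4.5 for selection, and those of Theorem 4.9 with $p\ge n^2$ for existence.*

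The source of the cost is that active OTUs lower the penalty on their null relatives, and these reductions multiply from level to level. Our examples are very unbalanced taxonomies. We claim no such lower bounds for the balanced taxonomy simulated in [7].

The paper is arranged as follows. Section 2 describes taxonomies, their exponents and the extremal example. Section 3 recalls the estimator and its algorithm. Section 4 states the results, and Appendix A contains the proofs.

## 2 A primer on taxonomies

**Definition 2.1.** A **taxon level** is a partition of the OTUs $\{1,\dots,p\}$, and its blocks are **taxa**. A **taxonomy** is a list of $T$ levels. We write $\tau^t(j)$ for the taxon of level $t$ containing $j$, and call $\bigcap_t\tau^t(j)$ the **lineage** of $j$.

Taxa on different levels count as distinct even if they agree as sets. As in [7], $T$ does not count the final level of individual OTUs.

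**Definition 2.2.** A **pattern** is a partial order $\preceq$ on $P=\{1,\dots,T\}$. A taxonomy has this pattern if level $t$ refines level $u$ whenever $t\preceq u$. A total order gives a **tree**, and the order with no strict relations gives **unrestricted** taxonomies. A set $V\subseteq P$ is an **upper set** if $t\in V$ and $t\preceq u$ imply $u\in V$.

**Definition 2.3.** Let $h_t=1+|\{u:u\not\succeq t\}|$. Define $x_t$, starting from the coarsest levels, by
$$h_tx_t+\sum_{u\succeq t}x_u=h_t. \tag{2.1}$$
Write $x(V)=\sum_{t\in V}x_t$. The **exponents** of the pattern are
$$\kappa=x(P),\qquad \omega=\max_{b\text{ minimal}}x(P\setminus\{b\}).$$

For a tree, number the levels from finest to coarsest, so that $h_t=t$. Then $x_t=1-H_{T+1}+H_t$ solves (2.1), because $\sum_{u\ge t}x_u=t(H_{T+1}-H_t)$. Hence
$$\kappa=H_{T+1}-1,\qquad \omega=2H_{T+1}-3.$$
For unrestricted taxonomies $x_t=T/(T+1)$, so $\kappa=T^2/(T+1)$ and $\omega=T(T-1)/(T+1)$.

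All our lower bounds use one construction.

**Definition 2.4.** Let $V$ be an upper set. Take disjoint sets of OTUs $Z\neq\emptyset$ and $S_t$, $t\in V$, with $|S_t|=m$. In the **ladder** over $V$, level $t\in P$ consists of the taxon
$$\tau_t=Z\cup\bigcup_{v\in V,\ v\preceq t}S_v$$
and of singletons for all other OTUs. The sets $S_t$ are its **rungs**.

The ladder has the given pattern, and $\tau_t=Z$ for $t\notin V$. For example, take a tree and let $V$ omit only the genus level. Then $Z$ is a genus, its family contains $m$ further one-member genera, its order contains $m$ further one-member families, and so on.

## 3 The Φ-LASSO

Give each taxon a factor $d_\tau\ge0$ and each OTU a factor $\alpha_j\in\mathbb R$. Set
$$\Omega(\beta)=\min\Big\{\sum_\tau d_\tau+\|\alpha\|_1:\ \beta_j=\alpha_j\prod_{t=1}^Td_{\tau^t(j)}\text{ for all }j\Big\}.$$
For a continuously differentiable log-likelihood $\ell$ and $\lambda>0$, the Φ-LASSO maximizes
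$$Q(\beta)=\ell(\beta)/n-\lambda\Omega(\beta).$$
This is the criterion of [7, Section 6], with their $\lambda_n$ equal to $(T+1)\lambda$.

Below, $(d,\alpha)$ denotes the minimizing decomposition of $\beta$. We call $w_j(\beta)=\prod_td_{\tau^t(j)}$ the **weight** of OTU $j$. We write $\gamma=1/(T+1)$ and $g=\nabla\ell/n$, and use the conventions $0/0=0$ and $y/0=\infty$ for $y>0$. The first part of the next lemma is the mass equilibrium of [7].

**Lemma 3.1 (Basic properties).** *The minimizing decomposition is unique and satisfies $d_\tau=\|\alpha_\tau\|_1$. Both it and $\Omega$ are continuous in $\beta$, and $\Omega$ is nondecreasing in each $|\beta_j|$. Moreover,*
$$w_j(\beta)\ge|\beta_j|^{1-\gamma},\tag{3.1}$$
$$\Omega(\tilde\beta)\le\Omega(\beta)+\sum_j\frac{|\tilde\beta_j|-|\beta_j|}{w_j(\beta)},\tag{3.2}$$
$$\Omega(\beta+ve_j)\le\Omega(\beta)+(T+1)|v|^\gamma.\tag{3.3}$$
*Equality holds in (3.1) if all taxa of $j$ are singletons.*

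### 3.1 The algorithm

In this normalization, Algorithm 1 of [7] repeatedly solves the weighted LASSO problem
$$\max_\beta\ \ell(\beta)/n-\lambda\sum_j|\beta_j|/w_j.\tag{3.4}$$
The first iterate $\beta^{(1)}$ uses $w\equiv1$, and $\beta^{(k+1)}$ uses $w=w(\beta^{(k)})$. A zero weight forces a zero coefficient. By (3.2), this is a local linear approximation scheme in the sense of [12]. A solution of (3.4) satisfies
$$w_j|g_j(\beta)|\le\lambda,\qquad w_j\beta_jg_j(\beta)=\lambda|\beta_j|\qquad\text{for all }j.\tag{3.5}$$
We call $\beta$ **stationary** if (3.5) holds with $w=w(\beta)$. By (3.2), a local maximizer of $Q$ is a local maximizer of (3.4) for its own weights. It is therefore stationary.

## 4 Theoretical Results

Fix a pattern and $a\in(0,1)$. The true parameter $\beta^0$ has support $\mathcal A$ of size $s\geq1$. We assume throughout that
$$a\le|\beta_j^0|\le1/a\qquad(j\in\mathcal A).\tag{B}$$
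Positive constants $c,C$ may change from line to line. They depend only on $T$, $a$ and the constants in the hypotheses. A prime denotes transposition.

A taxon or lineage is **null** if $\beta^0$ vanishes on it, and $N$ is the union of the null taxa. A vector $\beta$ **selects the taxa** if $\beta_\tau=0$ exactly for the null taxa $\tau$. When $\|\beta-\beta^0\|_\infty\le a/2$, this is equivalent to $\beta_N=0$.

The first result determines how large a product of factors can be.

**Lemma 4.1 (Extremal weights).** *Let $V$ be an upper set. Then $x(V)\ge0$, and the following hold.*

*(i) In any taxonomy of the given pattern, suppose that $\beta$ has at most $k$ nonzero entries and $\|\beta\|_\infty\le B$, where $k,B\ge1$. Then $\prod_{t\in V}d_{\tau^t(j)}\le Bk^{x(V)}$ for every $j$.*

*(ii) In the ladder over $V$, suppose that $|\beta_i|\ge1/2$ on all rungs. Then $\prod_{t\in V}d_{\tau_t}\ge m^{x(V)}/2$, whatever the other coordinates are.*

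### 4.1 LAN conditions and taxon selection

We use the regularity conditions of Fan and Peng [2], which [7] calls the LAN conditions.

- (A1) The observations are i.i.d. with density $f$. At $\beta^0$ the score has mean zero and covariance $\mathcal I=-\mathbb E\nabla^2\log f$.
- (A2) The eigenvalues of $\mathcal I$ are bounded away from zero and infinity. At $\beta^0$, the second derivatives of $\log f$ and the products of two first derivatives have uniformly bounded second moments.
- (A3) The third derivatives of $\log f$ are dominated by functions of the observation with uniformly bounded second moments. This holds on a set that contains the ball $\|\beta-\beta^0\|_2\le R\sqrt{p/n}$, for each fixed $R$ and all large $n$.

**Theorem 4.2 (Root-$n$ tuning).** *Assume the LAN conditions, $\lambda\asymp n^{-1/2}$, $p^4=o(n)$ and $p^{3+2\omega}=o(n)$. Then $Q$ has a $\sqrt{n/p}$-consistent local maximizer. Every $\sqrt{n/p}$-consistent sequence of stationary points selects the taxa with probability tending to one.*

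### 4.2 The window of tuning parameters

Consider now the linear model $Y=X\beta^0+\epsilon$ with standard Gaussian errors and $\ell(\beta)=-\|Y-X\beta\|_2^2/2$. Here $X$ is fixed. Put $\Sigma=X'X/n$ and
$$\Gamma(\lambda)=p^\omega\Big(\frac{p}{n^{3/2}\lambda^2}+p^{3/2}\lambda\Big).$$
The first term measures noise entering a null taxon. The second measures shrinkage bias passed to it by correlated active OTUs. We use the condition
$$\text{every null lineage lies in a null taxon.}\tag{L}$$
It is automatic for trees, and more generally when one level refines all the others.

**Theorem 4.3 (Sufficiency).** *Assume (L), and let the eigenvalues of $\Sigma$ lie in $[a,1/a]$. With probability tending to one as $p\to\infty$, the following holds for all $\lambda$ with $\Gamma(\lambda)\le c$. Every global maximizer of $Q$ selects the taxa, and so do all sufficiently late iterates of the algorithm.*

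**Theorem 4.4 (Necessity).** *For every pattern and all large $p$ there are*

- *a taxonomy of that pattern,*
- *a vector $\beta^0$ satisfying (L) and (B), with $a=1/(64(T+1))$,*
- *a matrix $\Sigma$ with unit diagonal and eigenvalues in $[1/2,3/2]$,*

*with the following property. Let $n\ge p$ and $X'X/n=\Sigma$. With probability tending to one as $p\to\infty$, uniformly in $n$, there is no $\lambda$ with $\Gamma(\lambda)\ge C$ for which a global maximizer or an iterate of the algorithm selects the taxa.*

Both statements hold simultaneously in $\lambda$, so they cover data-dependent tuning. The minimum of $\Gamma$ has order $p^{\omega+4/3}n^{-1/2}$ and is attained at $\lambda\asymp p^{-1/6}n^{-1/2}$. At $\lambda\asymp n^{-1/2}$, the order of $\Gamma$ is $p^{\omega+3/2}n^{-1/2}$. This gives the following.

**Corollary 4.5 (Sample size).** *In the setting of Theorem 4.3, the tuning $\lambda=p^{-1/6}n^{-1/2}$ succeeds if $n\ge Cp^{8/3+2\omega}$. In the example of Theorem 4.4, every tuning fails if $p\le n\le cp^{8/3+2\omega}$. For $\lambda\asymp n^{-1/2}$, both statements hold with exponent $3+2\omega$.*

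For comparison, least squares has sup-norm error $O_p(\sqrt{\log p/n})$ in that example. Thresholding it at $a/2$ selects the taxa with probability tending to one already at $n=p$.

**Remark 4.6.** The exponent $3+2\omega$ in Theorem 4.2 is sharp. Indeed, $n$ i.i.d. observations from $N_p(\Sigma^{1/2}\beta^0,\mathrm{Id})$ satisfy the LAN conditions, and their likelihood ratio process has the same law as in Theorem 4.4. The global maximizer is $\sqrt{n/p}$-consistent by (A.5) below.

For trees, the exponent $T+2$ in the proof in [7] is therefore exact for $T=1$, too small for $T=2,3,4$, and larger than necessary for $T\ge5$. For unrestricted taxonomies it is too small for all $T\ge2$. No exponent independent of $T$ suffices.

**Remark 4.7.** The oracle theorem of [7] adds a level of singletons and assumes $p^5=o(n)$. At $\lambda\asymp n^{-1/2}$, our lower bound persists when a finest level consists of singletons (see the end of Section A.3). With two nested levels plus that level, the global maximizer still selects a null OTU when $p^5=o(n)$ and $n=o(p^{16/3})$.

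**Remark 4.8.** Theorem 4.4 does not contradict the bare existence of a local maximizer with the correct taxa. Maximizing subject to $\beta_N=0$ produces a local maximizer by Lemma A.1 below, since then $w_j=0$ on $N$. That construction requires knowing the null taxa. Theorem 4.4 says that neither global optimization nor the algorithm finds it.

### 4.3 Existence when $p$ exceeds $n$

The application and the main simulations in [7] have $p>n$. In this regime there is an obstruction that no optimization method can avoid.

**Theorem 4.9 (Existence).** *Let $X$ have independent $N(0,1)$ entries.*

*(i) In the linear model with errors independent of $X$, suppose that $\rho=(s^{1+2\kappa}\log p/n)^{1/2}\le c$. Take $\lambda=(14/a)s^\kappa\sqrt{\log p/n}$. With probability tending to one as $p\to\infty$, $Q$ has a local maximizer $\hat\beta$ with support $\mathcal A$ and $\|\hat\beta-\beta^0\|_2\le C\rho\le a/2$.*

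*(ii) Suppose that $s\le n$, $p\ge Cn$ and $n\le cs^{1+2\kappa}\log(p/n)$. There are a taxonomy of the given pattern and a vector $\beta^0\in\{0,1\}^p$ with $s$ nonzero entries such that, with probability tending to one as $s\to\infty$, no stationary point satisfies $\|\beta-\beta^0\|_\infty\le1/2$. This holds simultaneously for all $\lambda>0$, all responses, and all continuously differentiable log-likelihoods that depend on $\beta$ only through $X\beta$.*

The two bounds match when $p\ge n^2$. Part (ii) includes logistic regression and noiseless linear regression. In the linear model with this design, the ordinary LASSO recovers the support from order $s\log p$ observations [8]. The example in (ii) places null and active OTUs in a common lineage when the pattern is a tree, and we make no claim about it after a singleton level is added.

## A Appendix: Proofs

Throughout, $\delta=\beta-\beta^0$.

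**Proof of Lemma 3.1.** A minimizer exists by compactness, and it has $\alpha_j=0$ whenever $\beta_j=0$. Replacing $(d_\tau,\alpha_\tau)$ by $(yd_\tau,\alpha_\tau/y)$, $y>0$, preserves $\beta$. Optimality of $y=1$ gives $d_\tau=\|\alpha_\tau\|_1$. On the taxa that meet the support of $\beta$, the cost
$$\sum_\tau d_\tau+\sum_j|\beta_j|\Big/\prod_td_{\tau^t(j)}$$
is strictly convex in $(\log d_\tau)$. This gives uniqueness.

Since $d_{\tau^t(j)}\ge|\alpha_j|$, we have $|\alpha_j|\le|\beta_j|^\gamma$. This gives (3.1) and its equality case. Keeping $d$ and changing only $\alpha$ gives (3.2), and hence monotonicity.

For (3.3), add $|v|^\gamma$ to $|\alpha_j|$ and to each $d_{\tau^t(j)}$. The resulting vector dominates $\beta+ve_j$ coordinatewise in absolute value. Now (3.3) makes $\Omega$ continuous. Minimizing decompositions are locally bounded and their limits are minimizing, so uniqueness makes them continuous. □

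**Proof of Lemma 4.1.** Define $\mu_t$, $t\in V$, starting from the finest levels, by
$$(h_t+1)\mu_t+\sum_{v\in V,\ v\prec t}\mu_v=1.$$
Comparing coefficients gives, for all real $y_t$,
$$\sum_{t\in V}\mu_t\Big(h_ty_t+\sum_{u\succeq t}y_u\Big)=\sum_{t\in V}y_t.\tag{A.1}$$

We claim that $\mu_t>0$ and $\sum_V\mu_t<1$. Let $D$ be downward closed in $V$, with $\mu\ge0$ on $D$. Summing the defining equations over $D$ gives
$$\sum_{v\in D}\mu_v\big(h_v+|\{t\in D:t\succeq v\}|\big)=|D|.$$
By the definition of $h_v$, each bracket is at least $|D|+1$. Hence $\sum_D\mu_v<1$. Induction with $D=\{v\in V:v\prec t\}$ gives $\mu_t>0$, and $D=V$ completes the claim. Taking $y=x$ in (A.1) shows that $x(V)=\sum_V\mu_th_t\ge0$.

(i) Write $d_t=d_{\tau^t(j)}$. We may assume $d_t>0$ on $V$. An OTU $i\in\tau^t(j)$ shares the taxon of $j$ on every level $u\succeq t$. Each of its other $h_t-1$ taxon factors is at least $|\alpha_i|$. Therefore
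$$|\alpha_i|^{h_t}\prod_{u\succeq t}d_u\le|\beta_i|.\tag{A.2}$$
Since $d_t$ is a sum of at most $k$ nonzero terms $|\alpha_i|$, we obtain
$$d_t^{h_t}\prod_{u\succeq t}d_u\le Bk^{h_t}.$$
Raise this to the power $\mu_t$ and multiply over $t\in V$. By (A.1) with $y_t=\log d_t$, the left side becomes $\prod_Vd_t$. The right side is at most $Bk^{x(V)}$.

(ii) Write $d_t=d_{\tau_t}$. For $i\in S_t$, the taxa of $i$ on levels $u\not\succeq t$ are singletons, so (A.2) is an equality. Since $d_t\ge\sum_{i\in S_t}|\alpha_i|$, we obtain
$$d_t^{h_t}\prod_{u\succeq t}d_u\ge m^{h_t}/2.$$
The same multipliers give the result. □

We record three consequences. First, for every $\beta$,
$$\Omega(\beta^0)-\Omega(\beta)\le C\|\delta_{\mathcal A}\|_1\le C\sqrt s\,\|\delta\|_2.\tag{A.3}$$
To see this, set the coordinates outside $\mathcal A$ to zero, which does not increase $\Omega$. Then move the others to their true values one at a time. If $|\delta_j|\le a/2$, the move costs at most $2|\delta_j|/a$ by (3.1) and (3.2). Otherwise it costs at most $2(T+1)|\delta_j|/a$ by (3.3).

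Second, every stationary point with $\|\delta\|_\infty\le a/2$ satisfies
$$\beta_N'g_N\ge0,\qquad\lambda^2\|\beta_N\|_1\le(2/a)\,p^\omega(\beta_N'g_N)^2.\tag{A.4}$$
Indeed, each $j\in N$ lies in a null taxon on some minimal level $b$. The factor of that taxon is at most $\|\alpha_N\|_1$. Lemma 4.1(i) with $V=P\setminus\{b\}$ gives $w_j\le(2/a)p^\omega\|\alpha_N\|_1$. Thus $\|\beta_N\|_1\le(2/a)p^\omega\|\alpha_N\|_1^2$. Finally, (3.5) gives $\beta_N'g_N=\lambda\|\alpha_N\|_1$.

The third consequence is the following.

**Lemma A.1.** *Let $\hat\beta$ be a local maximizer of $Q$ among vectors vanishing on a set $J$. If $w_j(\hat\beta)|g_j(\hat\beta)|<\lambda$ for all $j\in J$, then $\hat\beta$ is a local maximizer of $Q$.*

**Proof.** For $\beta$ near $\hat\beta$, let $\beta^\circ$ be $\beta$ with its $J$-coordinates set to zero. By (3.2) and the mean value theorem,
$$Q(\beta)-Q(\beta^\circ)\le\sum_{j\in J,\ \beta_j\ne0}|\beta_j|\Big(|g_j(\tilde\beta)|-\frac\lambda{w_j(\beta)}\Big)$$
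for some $\tilde\beta$ between $\beta$ and $\beta^\circ$. Each term is negative by continuity, and $Q(\beta^\circ)\le Q(\hat\beta)$. □

### A.1 Proof of Theorem 4.2

The existence argument follows [2]. By (A1) and (A2), $\|g(\beta^0)\|_2=O_p(\sqrt{p/n})$. Fix $R$ and consider the ball $\|\delta\|_2\le R\sqrt{p/n}$. On it, (A2) and (A3) give, in Frobenius norm,
$$\sup_\beta\|\nabla^2\ell(\beta)/n+\mathcal I\|_F=O_p(p/\sqrt n)+O_p(p^{3/2})R\sqrt{p/n}=o_p(1).$$
With (A.3), it follows that with probability tending to one,
$$Q(\beta)-Q(\beta^0)\le\big(\|g(\beta^0)\|_2+C\lambda\sqrt p\big)\|\delta\|_2-c\|\delta\|_2^2$$
throughout the ball. For large $R$, the right side is negative on the boundary with probability arbitrarily close to one. This gives a consistent local maximizer.

Now let $\beta$ be any $\sqrt{n/p}$-consistent stationary point. The Hessian bound gives $\|g(\beta)\|_2=O_p(\sqrt{p/n})$, and $\|\delta\|_\infty\le a/2$ with probability tending to one. Also
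$$(\beta_N'g_N)^2\le\|\beta_N\|_1\|\delta\|_2\|g\|_2^2.$$
If $\beta_N\ne0$, then (A.4) gives
$$1\le Cp^\omega\lambda^{-2}\|\delta\|_2\|g\|_2^2=O_p(p^{\omega+3/2}n^{-1/2})=o_p(1).$$
Hence $\mathbb P(\beta_N\ne0)\to0$. □

### A.2 Proof of Theorem 4.3

Put $\xi=X'\epsilon/n$, so that $g=\xi-\Sigma\delta$. Let $M$ be the complement of $N$, and set
$$K=\Sigma_{NM}\Sigma_{MM}^{-1},\qquad\tilde\Sigma=\Sigma_{NN}-K\Sigma_{MN},\qquad\tilde\xi=\xi_N-K\xi_M.$$
The eigenvalues of $\tilde\Sigma$ lie in $[a,1/a]$, the operator norm of $K$ is at most $a^{-2}$, and $\tilde\xi$ is centered Gaussian with covariance $\tilde\Sigma/n$. By Gaussian concentration, with probability tending to one,
$$\|\xi\|_2\le C\sqrt{p/n},\qquad\|\tilde\xi\|_3\le Cp^{1/3}n^{-1/2}.$$
We work on this event, which does not involve $\lambda$.

*Localization.* If $Q(\beta)\ge Q(\beta^0)$, then (A.3) gives $\frac a2\|\delta\|_2^2\le\xi'\delta+C\lambda\sqrt s\|\delta\|_2$. Hence
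$$\|\delta\|_2\le C(\|\xi\|_2+\lambda\sqrt s).\tag{A.5}$$
Both $\sqrt{p/n}$ and $\lambda\sqrt p$ are at most $\Gamma(\lambda)$. For small $c$, every global maximizer therefore has $\|\delta\|_2\le a/2$.

Comparison with $\beta^0$ gives (A.5) for a solution of (3.4) as well, provided $w_j\ge a/2$ on $\mathcal A$. By (3.1) and induction, all iterates have $\|\delta\|_2\le a/2$.

*Stationary points.* Let $\beta$ be stationary with $\|\delta\|_\infty\le a/2$, and suppose that $\beta_N\neq0$. By (L), each $j\in M$ shares its lineage, and hence its weight, with an OTU in $\mathcal A$. Thus $w_j\ge a/2$ on $M$, and $\|g_M\|_2\le2\lambda\sqrt p/a$. Eliminating $\delta_M$ gives
$$g_N=\eta-\tilde\Sigma\beta_N,\qquad\eta=\tilde\xi+Kg_M,\qquad\|\eta\|_3^3\le C(pn^{-3/2}+\lambda^3p^{3/2}).$$
Put $U=\eta'\beta_N$. Then $U\ge\beta_N'g_N+a\|\beta_N\|_2^2$, and both terms are nonnegative. By Hölder's inequality,
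$$U^3\le\|\eta\|_3^3\|\beta_N\|_{3/2}^3\le\|\eta\|_3^3\|\beta_N\|_1\|\beta_N\|_2^2\le\|\eta\|_3^3\|\beta_N\|_1U/a.$$
Therefore $(\beta_N'g_N)^2\le\|\eta\|_3^3\|\beta_N\|_1/a$. Substituting in (A.4) gives $1\le C\Gamma(\lambda)$, which is false for small $c$. So $\beta_N=0$. This settles the global maximizers.

*Iterates.* The objective in (3.4) is $a$-strongly concave. With (3.2), this gives
$$Q(\beta^{(k+1)})\ge Q(\beta^{(k)})+\tfrac a2\|\beta^{(k+1)}-\beta^{(k)}\|_2^2.$$
Since $Q\le0$, successive differences tend to zero. Passing to the limit in (3.5) shows that every limit point is stationary. Hence $\beta_N^{(k)}\to0$, and so $w_j(\beta^{(k)})\to0$ for $j\in N$. The gradients $g(\beta^{(k)})$ are bounded. The second condition in (3.5) therefore forces $\beta_N^{(k)}=0$ for all large $k$. □

### A.3 Proof of Theorem 4.4

*The example.* Let $b$ attain the maximum defining $\omega$, and put $V=P\setminus\{b\}$. Set
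$$m=\Big\lfloor\frac{p-2}{T+1}\Big\rfloor,\qquad\theta=\frac1{64(T+1)},\qquad\nu=\frac1{2\sqrt m},$$
and assume $m\ge256$. Take the ladder over $V$ with $Z=Z_0\cup\{z\}$ and $|Z_0|=m$. Among the OTUs outside $Z$ and the rungs, choose a set $I$ of size $m$ and one further OTU $o$.

Let $\beta^0$ equal $1$ on $I$ and on the rungs, $\theta$ at $o$, and zero elsewhere. Then $Z$ is a null taxon, and (B) and (L) hold.

Let $\Sigma$ be the identity except for $\Sigma_{zi}=\Sigma_{iz}=\nu$, $i\in I$. Its extreme eigenvalues are $1\pm1/2$. This block is a standard violation of the irrepresentable condition [10]. With $\xi=X'\epsilon/n$ and $\zeta=\xi_z-\nu\sum_I\xi_i$, the identity $g=\xi-\Sigma\delta$ gives
$$\tfrac34\beta_z+g_z=\zeta+\nu\sum_{i\in I}g_i.\tag{A.6}$$

The variable $\zeta$ has variance $3/(4n)$, and $\mathbb P(|N(0,1)|\ge1)>1/4$. Hence the following hold with probability tending to one, uniformly in $n\ge p$:
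$$\|\xi\|_\infty\le\theta,\qquad|\zeta|\le\frac{m^{1/3}}{16\sqrt n},\qquad|\{j\in Z_0:|\xi_j|\ge n^{-1/2}\}|\ge m/4.$$
We work on this event.

*Large tuning parameters.* Suppose that $\lambda\ge2\theta$. Since $|\theta+\xi_o|\le\lambda$, the first iterate vanishes at $o$, and so do all later ones. A stationary point with $\beta_o\ne0$ would satisfy
$$2\theta\ge|\theta+\xi_o|=|\beta_o|+\lambda|\beta_o|^{\gamma-1}.$$
Then $|\beta_o|<1$, so the right side exceeds $\lambda$, a contradiction. Thus the taxon $\{o\}$ is missed.

From now on $\lambda<2\theta$. Since $m\asymp p$, the assumption $\Gamma(\lambda)\ge C$ with $C$ large leaves two cases:

- (I) $\lambda\le m^{-1/6}n^{-1/2}$ and $m^{\omega+1}n^{-3/2}\ge10^4\lambda^2$;
- (II) $\lambda>m^{-1/6}n^{-1/2}$ and $m^{\omega+3/2}\lambda\ge10^4$.

In case (II) we have $|\zeta|\le\lambda\sqrt m/16$.

*Global maximizers.* Suppose that a global maximizer has $\beta_Z=0$. Comparing $\beta$ with $\beta+g_je_j$ and using (3.3) gives $g_j^2/2\le\lambda(T+1)|g_j|^\gamma$. By the choice of $\theta$, this implies $|g_j|<1/4$ for all $j$.

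On $I$ and the rungs, $\beta_i=1+\xi_i-g_i$, so $\beta_i\in[1/2,3/2]$. Lemma 4.1(ii) gives $W:=\prod_Vd_{\tau_t}\ge m^\omega/2$.

Let $v\ne0$ be supported on $Z$. Represent $\beta+v$ by taking $d_{\tau_b}=\sqrt{\|v\|_1/W}$ and $\alpha_Z=v_Z/(d_{\tau_b}W)$, with all other factors unchanged. This adds $2\sqrt{\|v\|_1/W}$ to the cost. Since $\Sigma_{ZZ}$ is the identity, optimality requires
$$g'v-\tfrac12\|v\|_2^2\le\lambda\sqrt{8\|v\|_1m^{-\omega}}.\tag{A.7}$$

In case (I), put $v_j=n^{-1/2}\operatorname{sign}\xi_j$ on the $k\ge m/4$ coordinates of $Z_0$ with $|\xi_j|\ge n^{-1/2}$, and zero elsewhere. The left side of (A.7) is at least $k/(2n)$. Hence $km^\omega n^{-3/2}\le32\lambda^2$, contradicting (I).

In case (II), stationarity gives $g_i=\lambda\beta_i^{\gamma-1}\ge\lambda/2$ on $I$. By (A.6), $g_z\ge3\lambda\sqrt m/16\ge\lambda\sqrt m/6$. Taking $v=g_ze_z$ in (A.7) gives $g_z^3m^\omega\le32\lambda^2$. Hence $m^{\omega+3/2}\lambda\le6912$, contradicting (II).

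So every global maximizer selects the null taxon $Z$.

*Iterates.* The OTUs of $Z$ have a common weight $w_Z$. We show by induction that the weights used at every step satisfy
$$w_i\ge\tfrac12\text{ on the rungs},\qquad w_i\in[\tfrac12,2]\text{ on }I,\qquad w_Z\ge\begin{cases}2\lambda\sqrt n&\text{in case (I)},\\16/\sqrt m&\text{in case (II)}.\end{cases}$$
This holds for $w\equiv1$. Let $\beta$ solve (3.4) for such weights.

On $I$ and the rungs, $|g_i|\le2\lambda<4\theta$. Since $\beta_zg_z\ge0$, (A.6) gives
$$\nu|\beta_z|\le\tfrac43(\nu|\zeta|+\theta)<\tfrac18.$$
Consequently $|\beta_i-1|\le5\theta+1/8<1/2$ on $I$ and the rungs. By (3.1), the first two conditions hold for the new weights. The equilibrium gives $\|\beta_Z\|_1=d_{\tau_b}^2\prod_Vd_{\tau_t}$. So, by Lemma 4.1(ii),
$$w_Z(\beta)^2=\|\beta_Z\|_1\prod_{t\in V}d_{\tau_t}\ge m^\omega\|\beta_Z\|_1/2.$$

In case (I), each $\beta_j$ with $j\in Z_0$ is $\xi_j$ soft-thresholded at level $\lambda/w_Z\le1/(2\sqrt n)$. Hence $\|\beta_Z\|_1\ge m/(8\sqrt n)$, and
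$$w_Z(\beta)^2\ge\frac{m^{\omega+1}}{16\sqrt n}\ge4\lambda^2n.$$

In case (II), $g_i=\lambda/w_i\ge\lambda/2$ on $I$, and $|g_z|\le\lambda\sqrt m/16$. Then (A.6) gives $\beta_z\ge\lambda\sqrt m/6$, and
$$w_Z(\beta)^2\ge\frac{m^{\omega+1/2}\lambda}{12}\ge\frac{256}m.$$

This completes the induction and shows that $\beta_Z\ne0$ at every step. □

For Remark 4.7, note that $Z_0$ is used only in case (I), which does not occur for large $p$ when $\lambda\asymp n^{-1/2}$. We may then take $Z=\{z\}$ and make the OTUs of $Z_0$ singletons on every level. Level $b$ now consists of singletons.

### A.4 Proof of Theorem 4.9

We use two facts about an $n\times k$ matrix $G$ with independent standard Gaussian entries.

- If $k\le n$, its singular values lie in $[\sqrt n-\sqrt k-y,\ \sqrt n+\sqrt k+y]$ with probability at least $1-2e^{-y^2/2}$ [1].
- If $k\ge Cn$, then with probability at least $1-2e^{-c\sqrt{kn}}$,
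$$\|G'r\|_\infty\ge c\sqrt{\log(ek/n)}\,\|r\|_2\quad\text{for all }r\in\mathbb R^n.\tag{A.8}$$
This is Gluskin's theorem [3], in the form dual to [4, Theorem 1.1].

(i) We use the witness method of [8]. With probability tending to one, the singular values of $X_{\mathcal A}$ lie in $[\sqrt n/2,2\sqrt n]$, and
$$\|\epsilon\|_2\le2\sqrt n,\qquad\|X_{\mathcal A}'\epsilon\|_2/n\le C\sqrt{s\log p/n}.$$
Let $\hat\beta$ maximize $Q$ among vectors supported on $\mathcal A$, chosen as a function of $(X_{\mathcal A},\epsilon)$. The argument for (A.5) gives $\|\hat\beta-\beta^0\|_2\le C\rho\le a/2$. Thus $\hat\beta$ has support $\mathcal A$, and its residual has norm at most $3\sqrt n$.

The other columns of $X$ are independent of this residual. With conditional probability at least $1-2/p$, we therefore have $|g_j(\hat\beta)|\le6\sqrt{\log p/n}$ for all $j\notin\mathcal A$. Lemma 4.1(i) gives $w_j(\hat\beta)\le(2/a)s^\kappa$. Hence $w_j(\hat\beta)|g_j(\hat\beta)|<\lambda$ outside $\mathcal A$, and Lemma A.1 applies.

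(ii) Take the ladder over $V=P$, with $m=\lfloor s/(T+1)\rfloor$ and $|Z|=p-s$. Let $I$ be the remaining OTUs, so that $m\le|I|\le n$. Put $\beta^0=1$ on $I$ and the rungs, and $\beta^0=0$ on $Z$. With probability tending to one, $X_I$ has operator norm at most $3\sqrt n$ and $X_Z$ satisfies (A.8). This event involves only $X$.

Suppose that $\beta$ is stationary with $\|\delta\|_\infty\le1/2$. Since $\ell$ depends only on $X\beta$, we have $g=X'r$ for some $r\in\mathbb R^n$. On $I$ we have $g_i=\lambda\beta_i^{\gamma-1}\ge\lambda/2$, so
$$\|r\|_2\ge\frac{\lambda\sqrt m}{6\sqrt n}.$$
On $Z$, Lemma 4.1(ii) gives $w_j\ge m^\kappa/2$. Combining (3.5) with (A.8),
$$2\lambda m^{-\kappa}\ge\|X_Z'r\|_\infty\ge c\lambda\sqrt{\frac{m\log(p/n)}n}.$$
Thus $n\ge c\,m^{1+2\kappa}\log(p/n)$. Since $m\asymp s$, this contradicts the hypothesis when its constant is small enough. □
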